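\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rp}{\rho_{\mathrm{priv}}}

\begin{document}

\title{Limits of Zero-Coordination Collaborative Video Caching under Approximate Popularity Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ small-cell base stations, each able to cache $C$ unit-size videos, that must divide a library among themselves without exchanging messages. Mahboob, Kar and Chakareski showed that this can be done optimally when all stations hold the same popularity vector. We determine how much of this guarantee is left when each station knows every popularity only up to a factor $e^{\pm\eta}$, where $0<\eta\le1$. We measure the delay saved by caching, in the worst case over the errors and the library size, with the remote delay at least twice the local delay. For every fixed $\eta$, the best approximation ratio of a deterministic algorithm is
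\[
\exp\Big(-\Theta\Big(1+\frac{\ln N}{\ln(2+\log_N C)}\Big)\Big).
\]
The ratio is thus polynomially small in $N$ for caches of polynomial size, and a constant ratio is possible if and only if $C\ge\exp(N^{\Omega(1)})$. We also show that, as $C\to\infty$, the ratio tends to $1$ if and only if $\eta N\to0$. With private randomness, the best ratio tends to $1-1/e$ when $\eta\to0$ and $\eta N\to\infty$. The lower bounds use Ramsey's theorem and need very large libraries.
\end{abstract}

\section{Introduction}
A small-cell base station (SBS) has room for only a small part of a video library. When many SBSs share a fast local network, they can store different videos and serve each other's users, so that $N$ small caches act as one large cache. To obtain this benefit, they must settle which SBS stores what.

Mahboob, Kar and Chakareski \cite{mkc} showed that no negotiation is needed. In their Collaborative Caching Algorithm (CCA), every SBS computes the whole placement and keeps its own part. The placement is optimal for unit-size videos. In general it has ratio $1-O(\epsilon)$, where $\epsilon$ is the largest video-to-cache size ratio. This guarantee degrades with neither the number of SBSs nor the number of videos. It does require all SBSs to hold exactly the same popularity vector. Popularities are estimated from request logs, and a single late report makes the copies differ. It is natural to hope for a more stable algorithm that needs only approximate agreement. A central planner who knows each popularity up to a factor $e^{\pm\eta}$ loses only a factor $e^{-2\eta}$, so one might expect a ratio of $1-O(\epsilon+\eta)$.

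In this paper, we show that no such extension exists without shared randomness, and we find the guarantee that takes its place. We work with unit-size videos, equal caches of size $C=1/\epsilon$, worst-case errors with $\eta\le1$, and a remote delay at least twice the local delay. As in \cite{mkc}, a guarantee must hold for every library size. Our main lower bound says that every deterministic algorithm has ratio at most $24e^{-\eta H/16}$, where
\begin{equation}\label{eq:H}
H=\frac{\ln N}{\ln(2+\Lambda)},\qquad \Lambda=\log_N C.
\end{equation}
So for any fixed $\epsilon$ and $\eta$, however small, the ratio tends to zero as $N$ grows. We give an algorithm that matches the exponent up to an absolute constant when $C\ge N^{32/\eta^3}$. For fixed $\eta$, the bounds determine the logarithm of the best ratio up to a constant factor for all $N$ and $C$. We further show that large caches can be near-optimal exactly when $\eta=o(1/N)$, and that private coins achieve $1-1/e$ and no more when $1/N\ll\eta\ll1$. The hard instances have very large libraries, a limitation discussed in Section~\ref{sec:scope}.

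\section{Related Work}
Cooperative placement with a known popularity vector has been studied for cache clusters \cite{borst} and for wireless helpers \cite{femto}. Caches can also be coordinated implicitly, through request-driven replacement \cite{ln} or through hashing \cite{karger}. A fixed hash function is a deterministic algorithm in our sense, so our lower bounds apply to it.

Acting without communication on nearby estimates is central to multi-player bandits. The strategy in \cite{bbs} avoids collisions using shared randomness, with a loss polynomial in the number of arms. Liu and Sellke \cite{ls} prove a topological obstruction: two players with nearby estimates of three arms must somewhere collide or play a poor arm. This is the closest lower bound that we know. In our terms it concerns $C=1$ and costs a constant fraction of one video. Our bounds hold for every $C$ and can cost almost all of the gain.

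Our error model comes from compression with uncertain priors \cite{jkks}. Its deterministic version is studied in \cite{hs,golowich}, where shift graphs and their relatives give lower bounds for restricted schemes. Using Ramsey's theorem to make an algorithm depend only on the order of identifiers is a standard technique \cite{ns}. It is combined with a shift in \cite{berger} to bound the switching cost of task assignment. Theorems~\ref{th:unit} and~\ref{th:priv} build on these ideas. A shift moves all the choices of an SBS together, so our main bound needs a different construction that steers each choice separately. Its counting step uses the halving recursion behind the universal trees of parity games \cite{jl,czer}. We know of no earlier bounds on the ratios defined below.

\section{Model and Formulation}
There are $N\ge2$ SBSs and $K\ge NC$ videos, indexed by $[K]=\{1,\dots,K\}$. Video $k$ has unit size and popularity $\pi_k>0$, and we write $\pi(S)=\sum_{k\in S}\pi_k$. SBS $i$ stores a set $A_i$ with $|A_i|\le C$, so $\epsilon=1/C$. A request has delay $0$ at its own SBS, $d>0$ at another SBS, and $D\ge2d$ at the remote server. The objective of \cite{mkc} is the delay saved by caching. Divided by $N(D-d)$, it is the \emph{gain}
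\[
G=\pi\Big(\bigcup_iA_i\Big)+b\sum_i\pi(A_i),\quad b=\frac{d}{N(D-d)}\le\frac1N.
\]
Let $\OPT$ be the maximum gain. Let $\pi_{(m)}$ be the $m$th largest popularity and $\Pi(m)$ the sum of the $m$ largest. Then
\begin{equation}\label{eq:opt}
(1+b)\Pi(NC)\le\OPT\le\Pi(NC)+bN\,\Pi(C).
\end{equation}

Fix $\eta\in(0,1]$. An \emph{instance} consists of $\pi$ and estimates $\pi^1,\dots,\pi^N$ with\footnote{Popularities are rates and need not sum to one. Our hard instances still satisfy (\ref{eq:close}) if every vector is normalized.}
\begin{equation}\label{eq:close}
e^{-\eta}\pi_k\le\pi^i_k\le e^{\eta}\pi_k\qquad\text{for all }i,k.
\end{equation}
An \emph{algorithm} computes each $A_i$ from $i$ and $\pi^i$ alone. It knows $N,C,K,d,D,\eta$, and its running time is unrestricted. In particular, the SBSs may agree in advance on an ordering and on any tie-breaking rules.

The \emph{ratio} of an algorithm is the infimum of $G/\OPT$ over instances. Let $\rho=\rho(N,C,\eta)$ be the infimum over $K$ of the best ratio of a deterministic algorithm. Define $\rp\ge\rho$ in the same way for the expected gain when the SBSs have independent private coins, tossed after the instance is fixed. All our bounds are uniform in $d$ and $D\ge 2d$. With $\eta=0$, CCA has ratio $1$.

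\section{Lower Bounds, Algorithms and Analysis}
We begin with caches that hold one video, where the obstruction is easiest to see. We then treat arbitrary cache sizes and give a matching algorithm. All theorems are proved in the Appendix.

\subsection{Lower Bound for Unit Cache Sizes}
A \emph{pattern} $w$ is a sequence $w_1,\dots,w_m>0$ together with a \emph{background} value $\xi>0$. For $Y=\{y_1<\dots<y_m\}\subseteq[K]$, let $w[Y]$ be the vector that equals $w_r$ at $y_r$ and $\xi$ outside $Y$.

\begin{lemma}\label{lem:ramsey}
Fix a pattern, an integer $M\ge m$ and $\gamma>0$. If $K$ is large enough, every algorithm has a set $Z$ of $M$ videos such that the following holds for all $m$-subsets $Y$ of $Z$.
\begin{enumerate}
\item If the algorithm is deterministic, then on input $w[Y]$, SBS $i$ stores $y_r$ exactly when $r\in R_i$. The set $R_i$ does not depend on $Y$, and $|R_i|\le C$.
\item If it has private coins, then on input $w[Y]$, SBS $i$ stores $y_r$ with probability in $[p_{i,r},p_{i,r}+\gamma]$. The numbers $p_{i,r}\ge0$ do not depend on $Y$, and $\sum_rp_{i,r}\le C$.
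\end{enumerate}
\end{lemma}
\begin{proof}
Color $Y$ by the sets of stored positions, or by the storage probabilities rounded down to multiples of $\gamma$. The number of colors does not depend on $K$. By Ramsey's theorem \cite{ramsey}, for large $K$ some $M$-set has all its $m$-subsets of one color.
\end{proof}

Within $Z$, an SBS chooses by position in the pattern. If the pattern rises and falls slowly, a shifted copy of it is a valid estimate. Shifting each SBS's copy suitably moves all their choices onto a sparse grid.

\begin{theorem}\label{th:unit}
$\rho(N,1,\eta)\le 4/(\eta N)$.
\end{theorem}

\subsection{Lower Bound for Arbitrary Cache Sizes}
For $C>1$, an SBS can resist shifts by spacing its choices differently from the others. We therefore use a pattern with $h$ nested levels. Between any two videos of one level lie many videos of the next, slightly less popular, level. An SBS stores only $C$ videos, so every gap contains a long stretch that it ignores. The videos that other SBSs see one level higher can be hidden in that stretch.

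This makes the spacing of the choices adjustable. What remains fixed is the way they branch across the levels, which is an ordered tree with at most $C$ leaves. All such trees fit into one universal tree with $C\cdot O(\log 2C)^h$ leaves. Hence the SBSs either share that many videos or store videos that are less popular by a factor $e^{-\eta h}$.

\begin{theorem}\label{th:main}
For all $N\ge2$, $C\ge1$ and $\eta\in(0,1]$,
\[
\rho(N,C,\eta)\le24\,e^{-\eta H/16}.
\]
\end{theorem}

\subsection{A Matching Algorithm}
The lower bound suggests giving each SBS its own branching structure. Assume $\Lambda\ge32/\eta^3$. Let $q$ be the largest power of two with $4q^3\le\Lambda$, and put
\[
Q=q^2,\qquad B=Q^{Q-1},\qquad h=\lceil\log_qN\rceil.
\]
The \emph{Nested Scan Algorithm} has three phases.

\noindent\textbf{Phase I (Grouping):} This phase is done in advance. Form groups of $1,2,4,\dots,2^S$ SBSs, where $S$ is largest with $2^{S+1}-1\le\lfloor N/2\rfloor$. The other SBSs are \emph{greedy}: each stores the top $C$ videos of its own estimate. For a group of size $n$, write $n=q_1\cdots q_h$ with powers of two $1\le q_j\le q$. Each member receives a codeword $a\in\{0,\dots,Q-1\}^h$, chosen to satisfy (\ref{eq:code}) in the Appendix. For $j=1,\dots,h$ it sets
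\begin{align*}
\ell_{2j-1}&=Q^{a_j},& g_{2j-1}&=q_j,\\
\ell_{2j}&=Q^{Q-1-a_j},& g_{2j}&=1.
\end{align*}
Put $L_0=1$ and $L_t=Bg_tL_{t-1}$. Within a group, only the run lengths $\ell_t$ depend on the member.

\noindent\textbf{Phase II (Thresholding):} Member $i$ finds the $(nC)$th largest entry $\tau^i$ of $\pi^i$. For $t=0,\dots,2h$ it forms
\[
V^i_t=\{k:\pi^i_k\ge\tau^ie^{-4\eta(2h-t)}\}.
\]

\noindent\textbf{Phase III (Scanning):} The member moves a pointer through the video indices in increasing order, alternately storing and skipping, as in Algorithm~\ref{alg:scan}.

\begin{algorithm}[t]
Start with the pointer just before video $1$.\\
Call \textsc{Block}$(2h)$ a total of $\lfloor C/B^{2h}\rfloor$ times.\\
\underline{\textsc{Block}$(0)$}: move the pointer just past the next video of $V^i_0$, and store that video.\\
\underline{\textsc{Block}$(t)$, $t\ge1$}:\\
\For{$B/\ell_t$ periods}{
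\emph{Run:} call \textsc{Block}$(t-1)$ a total of $\ell_t$ times.\\
\emph{Skip:} advance the pointer until it has passed exactly $g_t\ell_tL_{t-1}$ videos of $V^i_t$ since this run began.}
\caption{Nested Scan, Phase III at SBS $i$}
\label{alg:scan}
\end{algorithm}

A long run of one member contains only a small share of the short runs of another. The thresholds are spaced so that this stays true although the two members count different sets of videos. Each coordinate in which their codewords differ then reduces the bound on their overlap by a factor of about $q_j$.

\begin{theorem}\label{th:alg}
If $C\ge N^{32/\eta^3}$, then for every $K$ the Nested Scan Algorithm has ratio at least $\frac1{32}e^{-\eta(16+126H)}$.
\end{theorem}

\subsection{Accurate Estimates and Private Randomness}
Theorem~\ref{th:main} says nothing when $C$ is huge or $\eta$ is tiny. The next bounds hold for every cache size, and they allow private coins.

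\begin{theorem}\label{th:priv}
For all $N\ge2$, $C\ge1$ and $\eta\in(0,1]$:
\begin{enumerate}
\item[(a)] $\rp\le1-\min\{1,\eta N\}/260$;
\item[(b)] $(1-1/e)e^{-2\eta}\le\rp\le1-1/e+5/\sqrt{\eta N}$.
\end{enumerate}
\end{theorem}

By part (a), a ratio of $1-O(\epsilon)$ for small $\epsilon$ requires $\eta=O(\epsilon/N)$. Conversely, errors much smaller than $1/N$ can be tolerated deterministically.

\begin{theorem}\label{th:small}
$\rho(N,C,\eta)\ge1-6\epsilon-43\sqrt{\eta N}$.
\end{theorem}

\section{Performance Limits and Their Scope}\label{sec:scope}

\subsection{Comparison with the Optimal Solution}
\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For fixed $\eta$, $\ln(1/\rho)=\Theta(1+H)$ over all $N\ge2$ and $C\ge1$.
\item[(ii)] If $C\ge N^{32/\eta^3}$ and $\eta N\ge1$, then $\ln(1/\rho)=\Theta(1+\eta H)$ with absolute constants.
\item[(iii)] Along any sequence of parameters with $C\to\infty$, $\rho\to1$ if and only if $\eta N\to0$. The same holds for $\rp$.
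\end{enumerate}
\end{corollary}
\begin{proof}
Theorems~\ref{th:main} and~\ref{th:priv}(a) give the lower bounds on $\ln(1/\rho)$. Theorem~\ref{th:alg} gives the upper bounds when $\Lambda\ge32/\eta^3$. Otherwise make every SBS greedy. By (\ref{eq:opt}) the ratio is at least $e^{-2\eta}/N$, and $\ln N\le H\ln(2+32/\eta^3)$. Part (iii) follows from Theorems~\ref{th:priv}(a) and~\ref{th:small}.
\end{proof}

For fixed $\eta$ and $N\to\infty$, the ratio therefore stays bounded away from zero exactly when $C\ge\exp(N^{\Omega(1)})$. Theorem~\ref{th:unit} shows that (ii) needs some lower bound on $C$.

\subsection{Effect of Limited Communication}
Theorems~\ref{th:unit} and~\ref{th:main} remain true if the SBSs first run a deterministic broadcast protocol whose length in bits is bounded by any function of $N,C,\eta$. To see this, color $Y$ by what each SBS would send, and which positions it would store, on input $w[Y]$ after each possible transcript. The number of colors is still independent of $K$. All inputs $(w[Y_1],\dots,w[Y_N])$ with $Y_i\subseteq Z$ then produce the same transcript. So the sets $R_i$ exist as before, and the proofs use nothing else.

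\subsection{Scope of the Lower Bounds}
The libraries supplied by Ramsey's theorem have tower-type size. Our bounds rule out guarantees that are uniform in $K$, which is the form proved in \cite{mkc}. They do not predict performance on real traces. They also do not cover a shared random seed that is independent of the instance.

In the hard instances most requests go to background videos, so the bounds concern the delay saved and not the total delay. In Theorems~\ref{th:unit} and~\ref{th:priv} the background value $\xi$ can be arbitrarily small. It can then be subtracted from every vector, at the price of an additive error of at most $2\xi$ in (\ref{eq:close}). In the resulting instance for Theorem~\ref{th:priv}(b), the caches can serve a fraction $1-o(1)$ of all requests as $\eta N\to\infty$. The algorithm serves at most $1-1/e+o(1)$.

\section{Conclusion}
The exact agreement assumed by CCA cannot be relaxed to agreement within a fixed factor while keeping a deterministic guarantee that is uniform in $N$ and $K$. For unit-size videos and equal caches, we found the order of the exponent in the best such ratio, the error scale at which near-optimality is lost, and the limiting value of private randomness.

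Two questions remain. The first is the best ratio when $K$ is polynomial in $N$ and $C$. The second is the exact loss for small $\eta N$, which we place between $\Omega(\eta N)$ and $O(\epsilon+\sqrt{\eta N})$.

\appendix

\section*{Proof of Theorem~\ref{th:unit}}
We first describe the \emph{shifted instances}, which are used again for Theorem~\ref{th:priv}. Take a finite interval $I$ of integers, an integer $a\ge1$ and a small $\xi>0$. Put
\[
u(r)=e^{-\eta\,\mathrm{dist}(r,I)/a},\qquad W=\{r\in\mathbb Z:u(r)\ge\xi\}.
\]
Apply Lemma~\ref{lem:ramsey} to the pattern $w=(u(r))_{r\in W}$ with background $\xi$ and $M=|W|+a$. Identify $Z$, in order, with the integers from $\min W$ to $\max W+a$. For shifts $s_i\in\{0,\dots,a-1\}$, let $\pi=w[W]$ and $\pi^i=w[W+s_i]$. On $Z$ these vectors equal $\max\{u(r),\xi\}$ and $\max\{u(r-s_i),\xi\}$, so (\ref{eq:close}) holds. A video outside $W+s_i$ has true popularity at most $e\xi$.

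Now let $C=1$ and $I=\{0\}$. If $R_i=\{r_i\}$, choose $s_i$ so that $a$ divides $r_i+s_i$. Otherwise take $s_i=0$. Every stored video either is some $ja$, with popularity $e^{-\eta|j|}$, or has popularity at most $e\xi$. Hence
\[
G\le\sum_{j\in\mathbb Z}e^{-\eta|j|}+eN\xi+bN\le\frac4\eta+eN\xi.
\]
For small $\xi$, the videos $0,\dots,N-1$ give $\OPT\ge Ne^{-\eta N/a}$. Let $\xi\to0$ and then $a\to\infty$. \qed

\section*{Proof of Theorem~\ref{th:main}}
The bound exceeds $1$ if $H<16$, so assume $h:=\lfloor H/16\rfloor\ge1$.

\noindent\textbf{Step 1: the pattern.} We build finite ordered sets $P_0\subset\dots\subset P_h$. The set $P_0$ has two points. A \emph{gap} of $P_{j-1}$ is a pair of its consecutive points. Obtain $P_j$ by inserting $(C+1)s_j$ new points into every gap of $P_{j-1}$, where $s_j=N|P_{j-1}|$. Note that $|P_1|\ge NC$.

The pattern $w$ is indexed by $P_h$. A point that first appears in $P_j$ has value $e^{-\eta j}$, and the background is $e^{-\eta(h+1)}$. Lemma~\ref{lem:ramsey} with $M=N|P_h|$ gives $Z$ and sets $R_i\subseteq P_h$ with $|R_i|\le C$.

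\noindent\textbf{Step 2: buffers and loads.} For each $i$ we define nonnegative integer \emph{loads} $\mu^i_j$ on $P_j$, of total at most $C$, for $j=h,h-1,\dots,0$. Let $\mu^i_h$ be the indicator of $R_i$.

Given $\mu^i_j$, consider a gap $u<v$ of $P_{j-1}$. Split its new points into $C+1$ consecutive parts of size $s_j$. At least one part has load zero. Choose one and call it the \emph{buffer} of this gap for $i$. The new points before the buffer are the \emph{right children} of $u$, and those after it are the \emph{left children} of $v$. For $u\in P_{j-1}$, let $\mu^i_{j-1}(u)$ be $\mu^i_j(u)$ plus the $\mu^i_j$-loads of its children. The total load is unchanged.

\noindent\textbf{Step 3: universal sequences.} Following the recursion in \cite{jl,czer}, let $U_0=(0)$ and let $U_\kappa$ be the concatenation $(U_{\kappa-1},\kappa,U_{\kappa-1})$. It has $2^t$ entries equal to $\kappa-t$, for $0\le t\le\kappa$.

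Any sequence of positive integers with sum at most $2^\kappa$ can be assigned, in order, to distinct entries of $U_\kappa$, so that a term assigned to an entry $\kappa'$ is at most $2^{\kappa'}$. This is clear for $\kappa=0$. For $\kappa\ge1$, if the sum is at most $2^{\kappa-1}$, use the first copy of $U_{\kappa-1}$. Otherwise assign to the middle entry the first term at which the partial sum exceeds $2^{\kappa-1}$. The terms on each side of it sum to at most $2^{\kappa-1}$, and induction applies.

\noindent\textbf{Step 4: overlaying the $N$ patterns.} We construct strictly increasing maps $\phi_i:P_h\to[0,1]$, one level at a time. Write $X_j=\bigcup_i\phi_i(P_j)$. We also construct sets of \emph{targets} $T_j\subseteq X_j$, each target $x$ having an integer rank $\kappa(x)\ge0$. We maintain two properties for every $i$:
\begin{enumerate}
\item[(A)] $X_{j-1}\subseteq\phi_i(P_j)$ for $j\ge1$.
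\item[(B)] If $\mu^i_j(p)>0$, then $\phi_i(p)\in T_j$ and $\mu^i_j(p)\le2^{\kappa(\phi_i(p))}$.
\end{enumerate}
To start, every $\phi_i$ maps $P_0$ onto $T_0=\{0,1\}$. Both targets have rank $\kappa_0=\lceil\log_2C\rceil$, so (B) holds.

Suppose level $j-1$ is done. Let $\zeta$ be one third of the least distance between points of $X_{j-1}$. For each $x\in T_{j-1}$, create new targets in $(x-\zeta,x)$ whose ranks, from left to right, form $U_{\kappa(x)}$. Do the same in $(x,x+\zeta)$. These targets are common to all SBSs.

Fix $i$ and a gap $u<v$ of $P_{j-1}$. We extend $\phi_i$ to the new points of this gap.
\begin{itemize}
\item The right children of $u$ have total load at most $\mu^i_{j-1}(u)$. If this total is positive, (B) applies to $u$. By Step 3, the right children of positive load can be mapped in order to targets of sufficient rank in $(\phi_i(u),\phi_i(u)+\zeta)$.
\item The left children of $v$ of positive load are mapped in the same way into $(\phi_i(v)-\zeta,\phi_i(v))$.
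\item At most $|X_{j-1}|\le s_j$ points of $X_{j-1}$ lie strictly between $\phi_i(u)$ and $\phi_i(v)$. They all lie between the two intervals just used. Map the first points of the buffer onto them, in order.
\end{itemize}
This partial map is strictly increasing. Extend it to the remaining new points in any strictly increasing way.

Let $T_j$ consist of the old and new targets that lie in $X_j$. Property (A) holds by the third item. Property (B) holds for new points by the first two items. It holds for $p\in P_{j-1}$ because $\mu^i_j(p)\le\mu^i_{j-1}(p)$. At the last level we obtain $\phi_i(R_i)\subseteq T_h$ for all $i$.

\noindent\textbf{Step 5: counting targets.} Let $\theta=1/(6+6\Lambda)$ and $\lambda=2(1+\theta)$. Give a target of rank $\kappa$ the weight $\lambda^\kappa\ge1$. The targets it creates in one step have total weight
\[
2\sum_{t=0}^{\kappa}2^t\lambda^{\kappa-t}\le(2+2/\theta)\lambda^\kappa.
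\]
So each step multiplies the total weight by at most $3+2/\theta=15+12\Lambda\le(2+\Lambda)^4$. Since $2^{\kappa_0}\le2C$,
\[
|T_h|\le2\lambda^{\kappa_0}(2+\Lambda)^{4h}\le4Ce^{\theta\kappa_0}(2+\Lambda)^{4h}.
\]
From $\kappa_0\le1+\Lambda\log_2N$ we get $e^{\theta\kappa_0}\le e^{1/6}N^{1/4}$. From (\ref{eq:H}) we get $(2+\Lambda)^{4h}\le N^{1/4}$. Therefore $|T_h|\le5C\sqrt N$.

\noindent\textbf{Step 6: the instance.} Since $|X_h|\le M$, we may identify $X_h$, in order, with a subset of $Z$. For a video $k$, let $\delta(k)$ be the least $j$ with $k\in X_j$, and let $\delta_i(k)$ be the least $j$ with $k\in\phi_i(P_j)$. In each case use $h+1$ if there is no such $j$. By (A),
\[
\delta(k)\le\delta_i(k)\le\delta(k)+1.
\]
So $\pi_k=e^{-\eta\delta(k)}$ and $\pi^i_k=e^{-\eta\delta_i(k)}$ satisfy (\ref{eq:close}).

We have $\pi^i=w[\phi_i(P_h)]$. Thus SBS $i$ stores $\phi_i(R_i)\subseteq T_h$, and possibly some videos with $\delta_i=h+1$. The latter have popularity at most $e^{-\eta h}$. All popularities are at most $1$, so
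\[
G\le5C\sqrt N+NCe^{-\eta h}+C.
\]
Since $|X_1|\ge NC$, we have $\OPT\ge NCe^{-\eta}$. Hence
\[
\frac G\OPT\le\frac{6e}{\sqrt N}+e^{2}e^{-\eta H/16}.
\]
Finally, $H\le\log_2N$ gives $N^{-1/2}\le e^{-\eta H/16}$, and $6e+e^2<24$. \qed

\section*{Proof of Theorem~\ref{th:alg}}
We have $4q^3\le\Lambda<32q^3$, so $q>1/\eta$ and $q\ge2$. Also $q^h\le qN\le N^q$, which gives
\[
B^{2h}\le q^{4hq^2}\le N^{4q^3}\le C.
\]
Since $2+\Lambda\le34q^3\le q^9$, we have $h\le1+9H$. In Steps 1--3 we fix a group of size $n$.

\noindent\textbf{Step 1: the scan is well defined.} Identify each block, run and period with the interval of indices that the pointer passes during it. For the moment, append dummy videos $K+1,K+2,\dots$ that belong to every $V^i_t$.

By induction, a level-$t$ block stores $B^t$ videos and contains exactly $L_t$ videos of $V^i_t$. Indeed, each of its runs contains exactly $\ell_tL_{t-1}$ videos of $V^i_{t-1}$, and so at most that many of $V^i_t$. The skip is therefore possible, and the block contains $(B/\ell_t)g_t\ell_tL_{t-1}=L_t$ videos of $V^i_t$.

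As $L_{2h}=nB^{2h}$, the whole scan passes at most $nC$ videos of $V^i_{2h}$. That set has at least $nC$ real videos, so no dummy is passed. Each member stores $C'=B^{2h}\lfloor C/B^{2h}\rfloor\ge C/2$ videos.

\noindent\textbf{Step 2: overlap of two members.} Take members $i\ne i'$. Their estimates of any video differ by a factor at most $e^{2\eta}$, and so do $\tau^i$ and $\tau^{i'}$. Hence, for $t\ge1$,
\begin{equation}\label{eq:nest}
V^{i'}_t\subseteq V^i_{t-1}.
\end{equation}
Let $f_t$ be the maximum of $|A_i\cap A_{i'}\cap J|/B^t$ over the level-$t$ blocks $J$ of $i$. Define $f'_t$ in the same way using the blocks of $i'$. Both start at most $1$ and are nonincreasing in $t$. Write $\ell_t$ and $\ell'_t$ for the two run lengths. We claim that
\begin{equation}\label{eq:step}
\ell_t>\ell'_t\quad\Longrightarrow\quad f_t\le\Big(\frac1{g_t}+\frac2Q\Big)f'_{t-1}.
\end{equation}

By (\ref{eq:nest}), a level-$t$ run of $i$ contains at most $\ell_tL_{t-1}$ videos of $V^{i'}_t$. A level-$t$ period of $i'$ contains exactly $g_t\ell'_tL_{t-1}$ of them. So the run contains at most $\ell_t/(g_t\ell'_t)$ such periods and meets at most two more. These periods cover the part of $A_{i'}$ in the run, and each has at most $\ell'_tB^{t-1}f'_{t-1}$ common videos. The run therefore has at most
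\[
(\ell_t/g_t+2\ell'_t)B^{t-1}f'_{t-1}
\]
common videos. Sum over the $B/\ell_t$ runs of a block and use $\ell'_t\le\ell_t/Q$. This proves (\ref{eq:step}), which also holds with $i$ and $i'$ exchanged.

Suppose the codewords $a,a'$ differ in coordinate $j$, say $a_j>a'_j$. Member $i$ has the longer runs at level $2j-1$, and $i'$ has the longer runs at level $2j$. Applying (\ref{eq:step}) twice,
\begin{align*}
f_{2j}&\le f_{2j-1}\le(1/q_j+2/Q)f'_{2j-2},\\
f'_{2j}&\le(1+2/Q)f_{2j-1}.
\end{align*}
Since $Q\ge4$, both $f_{2j}$ and $f'_{2j}$ are at most $(1/q_j+5/Q)\max\{f_{2j-2},f'_{2j-2}\}$. It follows that $|A_i\cap A_{i'}|\le C'\omega_{ii'}$, where
\[
\omega_{ii'}=\prod_{j:\,a_j\ne a'_j}\Big(\frac1{q_j}+\frac5Q\Big).
\]

\noindent\textbf{Step 3: coverage of a group.} For independent uniform codewords,
\[
\mathbb E\,\omega_{ii'}\le\prod_{j}\Big(\frac1{q_j}+\frac6Q\Big)\le\frac{(1+6/q)^h}{n}\le\frac{e^{6\eta h}}n.
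\]
The numbers $\omega_{ii'}$ do not depend on the instance. So we can fix codewords in advance with
\begin{equation}\label{eq:code}
\sum_{i\ne i'}\omega_{ii'}\le ne^{6\eta h}.
\end{equation}
By the Cauchy--Schwarz inequality, the number of distinct videos stored by the group is at least
\[
\frac{(nC')^2}{\sum_{i,i'}|A_i\cap A_{i'}|}\ge\frac{nC'}{1+e^{6\eta h}}\ge\frac{nC}{4}e^{-6\eta h}.
\]
Each of them lies in some $V^i_0$. Its true popularity is therefore at least $\beta\pi_{(nC)}$, where $\beta=e^{-2\eta-8\eta h}$.

\noindent\textbf{Step 4: combining the groups.} Put $\alpha=e^{-6\eta h}/32$ and $U=\bigcup_iA_i$. For every $m\le NC$, the set $U$ has at least $\alpha m$ videos of popularity at least $\beta\pi_{(m)}$. For $m\le C$, a greedy SBS supplies them. For $m>C$, use the largest group with $nC\le m$. It has $nC\ge m/8$ because $2^S>N/8$. Consequently
\begin{align*}
\pi(U)&=\beta\int_0^\infty|\{k\in U:\pi_k\ge\beta y\}|\,dy\\
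&\ge\alpha\beta\int_0^\infty\min\{NC,|\{k:\pi_k\ge y\}|\}\,dy\\
&=\alpha\beta\,\Pi(NC).
\end{align*}
At least $N/2$ SBSs are greedy, so $\sum_i\pi(A_i)\ge\frac N2e^{-2\eta}\Pi(C)$. By (\ref{eq:opt}), the ratio is at least $\alpha\beta=\frac1{32}e^{-2\eta-14\eta h}$. Now use $h\le1+9H$. \qed

\section*{Proof of Theorem~\ref{th:priv}}
Use the shifted instances with independent uniform shifts $s_i$. Set $p_{i,r}=0$ for $r\notin W$, and define
\[
\bar p_{i,r}=\frac1a\sum_{s=0}^{a-1}p_{i,r-s},\qquad\lambda_r=\sum_i\bar p_{i,r},
\]
and $c_r=1-\prod_i(1-\bar p_{i,r})$. Then $\bar p_{i,r}\le C/a$, $\sum_r\lambda_r\le NC$ and $c_r\le\lambda_r$.

Consider the event that $r\in W+s_i$ and SBS $i$ stores $r$. Its probability is within $\gamma$ of $\bar p_{i,r}$, and these events are independent across $i$. A copy stored outside $W\cap(W+s_i)$ has popularity at most $e\xi$. So the expected gain is at most
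\[
\Gamma=\sum_{r\in\mathbb Z}u(r)(c_r+b\lambda_r)
\]
plus $2eNC\xi+2N|W|\gamma$. Choosing $\xi$ and then $\gamma$ small makes this error arbitrarily small. Some fixed choice of shifts does no better than the average, so it suffices to bound $\Gamma/\OPT$.

\noindent\textbf{Part (a).} An instance for a smaller $\eta$ is also an instance for a larger one. It is thus enough to assume $\eta N\le1/2$ and prove a loss of $\eta N/130$.

Take $I=\{0\}$, $a=2C$, $n=NC$ and $m=\lfloor n/2\rfloor\ge n/3$. The $n$th largest popularity is $\tau=u(m)\ge e^{-1/8}>5/6$. Put $E=\sum_r(u(r)-\tau)_+$, so that $\Pi(n)=n\tau+E\le n$.

Since $\bar p_{i,r}\le1/2$, we have $c_r\le1-4^{-\lambda_r}$. We claim that
\[
u(r)(c_r+b\lambda_r)-(1+b)\tau\lambda_r\le(\tfrac34+b)(u(r)-\tau)_+.
\]
If $\lambda_r\le1$, the left side is at most $(u(r)-\tau)(c_r+b\lambda_r)$, and $c_r\le3/4$. If $\lambda_r>1$, concavity gives $c_r\le3\lambda_r/4$. The left side is then nonpositive, because $u(r)\le1$ and $\frac34+b\le\frac56(1+b)$ for $b\le\frac12$.

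Summing gives $\Gamma\le(1+b)\Pi(n)-E/4$. By (\ref{eq:opt}), $\Gamma/\OPT\le1-E/(6n)$. Finally,
\[
E\ge\tau\sum_{|r|\le m}\frac{\eta(m-|r|)}a=\frac{\tau\eta m^2}{2C}\ge\frac{5\eta Nn}{108},
\]
so the loss is at least $5\eta N/648\ge\eta N/130$.

\noindent\textbf{Part (b), upper bound.} Let $\sigma=\sqrt{\eta N}$. We may assume $\sigma\ge2$. Take $|I|=NC$ and $a=\lceil\sigma C\rceil\le3\sigma C/2$. Then $\bar p_{i,r}\le1/\sigma\le 1/2$, which gives $c_r\le1-e^{-(1+2/\sigma)\lambda_r}$. The average of $\lambda_r$ over $I$ is at most $1$, so by concavity
\[
\sum_{r\in I}c_r\le NC(1-e^{-1-2/\sigma})\le NC\Big(1-\frac1e+\frac1\sigma\Big).
\]
Also $\sum_{r\notin I}u(r)\le2a/\eta\le3NC/\sigma$ and $b\sum_r\lambda_r\le C\le NC/\sigma$. The bound follows from $\OPT\ge NC$.

\noindent\textbf{Part (b), lower bound.} We use standard independent rounding. SBS $i$ computes an optimal placement for $\pi^i$, whose true gain is at least $e^{-2\eta}\OPT$. It stores the contents of a uniformly random cache of that placement.

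If a fraction $f$ of these $N$ placements contain video $k$, then $k$ is stored somewhere with probability at least $1-e^{-f}\ge(1-1/e)f$. Its expected number of copies equals its average number of copies in the $N$ placements. So the expected gain is at least $1-1/e$ times their average true gain. \qed

\section*{Proof of Theorem~\ref{th:small}}
Let $\sigma=\sqrt{\eta N}$, and assume the stated bound is positive. Put $\Delta=2\sigma C$, $C'=C-\lceil12\Delta\rceil-1>0$ and $n=NC'$.

\noindent\textbf{Step 1: a stable fractional solution.} Give video $k$ one \emph{primary} token of value $(1+b)\pi_k$ and $N-1$ \emph{secondary} tokens of value $b\pi_k$. Then $\OPT$ is at most the sum of the $NC$ largest token values. List the primary tokens in index order, followed by the secondary tokens in index order.

Let $\tau$ be the $n$th largest value. For $t\ge0$, let $S_t$ contain all tokens of value above $\tau e^t$, completed to $n$ tokens by the earliest ones with value in $[\tau e^{-t},\tau e^t]$. For a prefix $I$ of the list, $F_t=|S_t\cap I|$ is the smaller of
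\begin{align*}
&\#\{\text{tokens in }I\text{ of value}\ge\tau e^{-t}\}\quad\text{and}\\
&n-\#\{\text{tokens outside }I\text{ of value}>\tau e^{t}\}.
\end{align*}
A superscript $i$ denotes the same object computed from $\pi^i$. The ratio of a token's value to $\tau$ changes by a factor within $e^{\pm2\eta}$. Hence $F^i_t\le F_{t+2\eta}$ and $F_t\le F^i_{t+2\eta}$. These functions take values in $[0,n]$, so their averages over $t\in[0,\sigma]$ differ by at most $2\eta n/\sigma\le\Delta$.

Let $y_k$ be the fraction of $t\in[0,\sigma]$ for which $S_t$ contains the primary token of $k$. Let $z_k$ be the corresponding fraction, averaged over its secondary tokens. Since $(1+b)/b\ge3>e^{2\sigma}$, $z_k>0$ implies $y_k=1$. Thus $\mu_k=y_k-z_k$ lies in $[0,1]$.

The prefix sums of $y^i,z^i,\mu^i$ differ from those of $y,z,\mu$ by at most $\Delta,2\Delta,3\Delta$ respectively. Since $y([K])+(N-1)z([K])=n$, the number $m=\mu([K])/N$ equals $C'-z([K])$.

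\noindent\textbf{Step 2: the algorithm.} SBS $i$ forms the interval
\[
J'_i=\{k:(i-1)m^i-6\Delta\le\mu^i([k])\le im^i+6\Delta\}.
\]
It sets $x_k=y^i_k$ on $J'_i$ and $x_k=z^i_k$ elsewhere. Using systematic rounding \cite{madow}, it stores $k$ when $\lfloor x([k])\rfloor>\lfloor x([k-1])\rfloor$. This stores every $k$ with $x_k=1$, no $k$ with $x_k=0$, and at least $x(J)-1$ videos of any interval $J$. The cache is not overfilled, because
\[
x([K])=z^i([K])+\mu^i(J'_i)\le C'+12\Delta+1\le C.
\]

\noindent\textbf{Step 3: the gain.} Let $J_i$ be the set of $k$ for which $i$ is the least positive integer with $\mu([k])\le im$. These intervals partition $[K]$. They satisfy $\mu(J_i)\ge m-1$ and, by Step 1, $J_i\subseteq J'_i$.

Match the pairs $(i,k)$ bijectively with the tokens of $k$, using the primary token when $k\in J_i$. A token is \emph{collected} if its SBS stores its video. The gain is at least the total collected value.

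Put $\sigma'=\sigma+2\eta\le3\sigma/2$. A token of value above $\tau e^{\sigma'}$ lies in $S^i_t$ for all $i$ and all $t\le\sigma$, so it is collected. Call a token \emph{good} if its value is at least $\tau e^{-\sigma'}$. SBS $i$ collects a good token for each stored video in $J_i$, for each stored video outside $J'_i$, and for each $k\in J'_i\setminus J_i$ with $z^i_k>0$. The complement of $J'_i$ consists of at most two intervals. So the number of good tokens that SBS $i$ collects is at least
\begin{align*}
\mu^i(J_i)+z^i([K])-3&\ge m+z([K])-8\Delta-4\\
&\ge C-20\Delta-6.
\end{align*}
For each $r\le\lceil N(C-20\Delta-6)\rceil$, the $r$th largest collected value is therefore at least $e^{-2\sigma'}$ times the $r$th largest token value. Hence
\[
\frac G\OPT\ge e^{-3\sigma}(1-40\sigma-6\epsilon)\ge1-43\sigma-6\epsilon.
\]
This completes the proof. \qed

\end{document}
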